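# Sharp Limits on Inferring Non-Singular Robustness from Partial Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural network can be attacked through its input and through each of its weight matrices. Tsai, Hsu, Yu and Chen observed empirically that robustness to one kind of attack can misrepresent robustness to joint attacks. In this paper we determine how large the discrepancy can be, for bias-free ReLU networks with weights in $[-1,1]$ under entrywise perturbations.

Suppose that an $L$-layer network of width $n$ withstands an input perturbation together with perturbations of size $\epsilon$ in any $k<L$ layers. We prove that it withstands perturbations of all layers of size about $\epsilon(\epsilon/n)^{\lfloor (L-1)/k\rfloor}$. We construct networks showing that this is optimal, including the leading constant for small $\epsilon$ and large $n$. For unrestricted width, we give a necessary and sufficient condition for robustness at some perturbation budgets to imply robustness at another. For high-dimensional binary inputs, we describe every shape that the region of joint robustness can take.

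**Index Terms:** non-singular robustness, weight perturbation, input perturbation, lower bound, ReLU network

## 1. Introduction

The prediction of a neural network can be overturned by a small change to its input [1] or to its stored weights [2]. Tsai et al. [3] proposed to study both changes at once, under the name *non-singular robustness*. They state margin bounds for two threat models: the input with one layer, and the input with all layers. Their experiments show that a model trained against one type of perturbation can remain weak against another.

This raises a question that no refinement of a margin bound can avoid. If robustness has been verified *exactly* in some threat models, how much robustness follows in the others? The answer limits what can be concluded from the verdict of any partial certificate. Our contributions are as follows.

- We find the all-layer radius guaranteed by robustness to the input and any $k$ layers, with a matching construction for arbitrary hidden widths (Theorem 1). The cases $k=1$ and $k=L$ are the two threat models of [3].
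- We determine all implications between perturbation budgets when the width is unrestricted (Theorem 2). Beyond shrinking a budget, the only possible trade is between the input and the first layer.
- For binary inputs we put this trade in closed form. We show that every region consistent with it is realized by a network, to any accuracy (Theorem 3).

We also give a counterexample to the all-layer bound of [3] as stated. None of our proofs relies on that bound.

## 2. Related Works

The closest works are [3] and its companion [4], which states margin bounds for an arbitrary set of perturbed layers. Weng et al. [5] compute certificates against weight perturbations. Evans and Tanner [6] study minimal weight perturbations and bound multi-layer perturbations through a Lipschitz constant in parameter space. Yu et al. [7] prove that adversarial parameters exist, and Wurm [8] studies the complexity of verification under parameter uncertainty. The all-layer margin of Wei and Ma [9] measures simultaneous perturbations of all layers in order to bound the generalization error. To our knowledge, no earlier result determines how much all-layer robustness follows from robustness on subsets of layers, or which regions of joint robustness can occur.

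Several of our ingredients have precedents. Rewriting a change of features as a change of the next weight matrix is used in [10, 11]. Our inequality (6) resembles the layer cushion of Arora et al. [12], although here it is derived from robustness. Zombori et al. [13] amplify tiny numerical errors inside a network to mislead a verifier. The greedy partition in Appendix A.1 is the classical argument for piercing intervals, and the priority scheme in Appendix A.4 imitates a decision list [14].

## 3. Main Results

Section 3.1 fixes the model, and Section 3.2 shows on a small example how layers interact. Section 3.3 treats networks of given widths. Section 3.4 treats unrestricted widths.

### 3.1 Notations and Preliminary

We write $[L]=\{1,\dots,L\}$, and $\mathbb B_{\mathbf x}(\epsilon)$ or $\mathbb B_{\mathbf W}(\epsilon)$ for the entrywise $\ell_\infty$ ball around a vector or matrix. As in [3], an $L$-layer network is

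$$f_{\boldsymbol W}(\mathbf x)=\mathbf W^L\rho(\mathbf W^{L-1}\cdots\rho(\mathbf W^1\mathbf x)),\qquad \mathbf x\in\mathbb R^d .$$

We take $\rho$ to be the ReLU, with $L\ge2$ and at least two classes. The hidden widths are $n_1,\dots,n_{L-1}$. Pre-activations and activations are $\mathbf u^l=\mathbf W^l\mathbf z^{l-1}$ and $\mathbf z^l=\rho(\mathbf u^l)$, with $\mathbf z^0=\mathbf x$.

Rescaling a layer does not change predictions (cf. [15]), so a weight radius is meaningful only once a scale is fixed. **All unperturbed weights in this paper lie in $[-1,1]$.**

Fix an input $\mathbf x$ with label $y$. A *budget* is a vector $\xi=(\epsilon_x,\epsilon_1,\dots,\epsilon_L)$. An attack within $\xi$ chooses $\hat{\mathbf x}\in\mathbb B_{\mathbf x}(\epsilon_x)$ and $\hat{\mathbf W}^l\in\mathbb B_{\mathbf W^l}(\epsilon_l)$ for each $l$. The network is *safe* at $\xi$ if output $y$ is strictly the largest under every such attack.

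Adding multiples of $\operatorname{sgn}(\mathbf z)$ to the rows of a matrix shows that

$$\{\hat{\mathbf W}\mathbf z:\hat{\mathbf W}\in\mathbb B_{\mathbf W}(\epsilon)\}=\{\mathbf u:\|\mathbf u-\mathbf W\mathbf z\|_\infty\le\epsilon\|\mathbf z\|_1\}.\tag{1}$$

An attacker can therefore move each pre-activation independently. A neuron is *silent* if its activation is zero.

In all our constructions, row $y$ of $\mathbf W^L$ is a *read-out* vector $\mathbf a$, and every other row is $-\mathbf a$. By (1), the worst margin over perturbations of the last layer is then

$$2\big(\mathbf a\cdot\mathbf z^{L-1}-\epsilon_L\|\mathbf z^{L-1}\|_1\big).\tag{2}$$

### 3.2 Case Study: Two layers that fail only together

Take $L=3$, the scalar input $x=1$, and $\mathbf W^1=(1,0,0)^T$. Let $\mathbf W^2$ consist of the row $(1,0,0)$ followed by $q$ copies of $(0,-1,-1)$. Let $\mathbf a=(1,0,\dots,0)$, so that the margin is 2.

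A perturbation of size $\epsilon<1$ in any one layer leaves a margin of at least $2(1-\epsilon)$. Now perturb layers 2 and 3 by $\delta$. The first change raises each of the $q$ idle neurons to $\delta$, and the second connects them to the output. The margin becomes $2-2q\delta^2$, which vanishes at $\delta=q^{-1/2}$.

This network contradicts Theorem 2 of [3]. In the notation of that theorem, the budget $(0,0.1,0.1,0.1)$ gives $\tau=0$, $\mathbf h^{1*}=(1.1,0.1,0.1)$ and $\mathbf h^{2*}=(1.23,0,\dots,0)$. Hence

$$\zeta=2\,(0.1\cdot2+0.1\cdot1.3)+0.2\cdot1.23=0.906 .$$

The theorem thus asserts a margin of at least $1.094$ for every $q$, whereas the attack above makes the margin negative when $q>100$. The gap is in step (e) of Lemma 1 of [3]. That step assumes that raising all weights maximizes the activations, which can fail when some weights are negative.

The loss in this example is only polynomial in the width. We next determine the largest possible loss.

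### 3.3 From $k$ layers to all layers

Call a network *$k$-layer robust at $(\epsilon_x,\epsilon)$* if it is safe whenever the input is perturbed by at most $\epsilon_x$ and at most $k$ layers, chosen by the attacker, are perturbed by at most $\epsilon$.

For an interval $I\subseteq[L-1]$ of hidden layers, define its *gain* $g(I)$, and then define $\Gamma_k$, by

$$g(I)=\prod_{l\in I}\frac{n_l}{\epsilon},\qquad \Gamma_k=\max_{I_1,\dots,I_k}\ \min_{i\in[k]}\,g(I_i).$$

The maximum is over $k$ pairwise disjoint nonempty intervals. Let $\Gamma_k^-$ be the same quantity with each $n_l$ replaced by $n_l-2$.

**Theorem 1 ($k$-layer versus all-layer perturbation).** *Let $1\le k\le L-1$, $0<\epsilon\le1/8$ and $n_1,\dots,n_{L-1}\ge3$.*

*(a) At any input, a network with these widths that is $k$-layer robust at $(\epsilon_x,\epsilon)$ is safe at $(\epsilon_x,\delta,\dots,\delta)$, where*

$$\delta=(1-\epsilon)\,\frac{\epsilon}{\Gamma_k}.$$

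*(b) At any input with $\min_i|x_i|>\epsilon_x$, some network with these widths is $k$-layer robust at $(\epsilon_x,\epsilon)$, yet misclassifies the clean input after $k+1$ layers are perturbed by at most*

$$(1+16\epsilon)\,\frac{\epsilon}{\Gamma_k^-}.$$

*Proof:* See Appendices A.1 and A.2.

The ratio of the two radii is at most $\frac{1+16\epsilon}{1-\epsilon}\prod_l\frac{n_l}{n_l-2}$. It tends to 1 as $\epsilon\to0$ and $\sum_l1/n_l\to0$. For equal widths $n$, the guaranteed all-layer radius in this limit is therefore

$$(1+o(1))\ \epsilon\left(\frac{\epsilon}{n}\right)^{\lfloor (L-1)/k\rfloor}.\tag{3}$$

For $k=1$ and general widths it is $(1+o(1))\,\epsilon^L/(n_1\cdots n_{L-1})$. Thus even an exact replacement for Theorem 1 of [3], passed at every layer, guarantees only an exponentially small all-layer radius. To keep the exponent in (3) bounded, a constant fraction of the layers must be tested simultaneously.

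### 3.4 All implications between budgets

We now allow any widths and any collection of tested budgets. No network is safe if the attacker can set the input or a whole matrix to zero, so we work in $\Xi=[0,\|\mathbf x\|_\infty)\times[0,1)^L$. Primed radii belong to the budget $\xi'$.

**Theorem 2 (arbitrary inputs).** *Let $\mathbf x\ne0$, let $\mathcal T\subset\Xi$ be nonempty and compact, and let $\xi'\in\Xi$. The following are equivalent.*

*(i) Every $L$-layer network that is safe on $\mathcal T$ is safe at $\xi'$.*

*(ii) For every $\mathbf v'\in\mathbb B_{\mathbf x}(\epsilon_x')$ there are $\xi\in\mathcal T$, $\mathbf v\in\mathbb B_{\mathbf x}(\epsilon_x)$ and $c>0$ such that $\epsilon'_l\le\epsilon_l$ for all $l\ge2$ and*

$$\|\mathbf v'-c\mathbf v\|_1+\epsilon_1'\|\mathbf v'\|_1\le c\,\epsilon_1\|\mathbf v\|_1.\tag{4}$$

*Proof:* See Appendix A.3.

For binary inputs, the trade in (4) is governed by one number. Attach to each budget the *combined radius*

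$$\epsilon_0=\frac{\epsilon_x+\epsilon_1}{1+\epsilon_x\epsilon_1},\tag{5}$$

and write $\xi'\preceq\xi$ if $\epsilon'_l\le\epsilon_l$ for all $l=0,1,\dots,L$.

**Theorem 3 (all robustness regions at binary inputs).**

*(a) If a network is safe at $\xi$ for an input in $\{\pm1\}^d$, then it is safe at every $\xi'\in\Xi$ with $\xi'\preceq\xi$.*

*(b) Let $\mathcal T,\mathcal U\subset[0,1)^{L+1}$ be nonempty and compact, with no $\xi'\in\mathcal U$ and $\xi\in\mathcal T$ satisfying $\xi'\preceq\xi$. For all sufficiently large even $d$ and every $\mathbf x\in\{\pm1\}^d$, some $L$-layer network is safe at every budget in $\mathcal T$ and at no budget in $\mathcal U$.*

*Proof:* See Appendix A.4.

## 4. Consequences for Robustness Evaluation

### 4.1 Layer-wise tests

The experiments of [3] use hidden widths 128, 64 and 32. The table evaluates Theorem 1 for these widths at $\epsilon=0.1$. The entries are computed from the formulas and rounded outward.

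| Layers tested together | Every passing network is safe at | Some passing network fails at |
|---|---|---|
| $k=1$ | $3.4\times10^{-10}$ | $1.2\times10^{-9}$ |
| $k=2$ | $7.0\times10^{-5}$ | $2.1\times10^{-4}$ |
| $k=3$ | $2.8\times10^{-4}$ | $8.7\times10^{-4}$ |

The failure need not be confined to one input. Appendix A.2 extends the construction to whole data sets, using one copy per class. There a single weight perturbation takes the accuracy from 100% to zero.

### 4.2 Singular tests

Suppose a network is safe against input-only attacks of radius $r_x$ and against weight-only attacks of radius $r_w$ on all layers. Consider a joint budget $(\epsilon_x,\epsilon_w,\dots,\epsilon_w)$ with $\epsilon_w>0$.

The input-only test has $\epsilon_2=0$, so it can never be used in condition (ii) of Theorem 2. *The value of $r_x$ therefore contributes nothing to the joint guarantee.*

The weight-only test does contribute. Taking $\mathbf v=\mathbf x$ and $c=1$ in (4) gives safety whenever

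$$\epsilon_w+(1+\epsilon_w)\frac{d\,\epsilon_x}{\|\mathbf x\|_1}\le r_w .$$

For binary inputs, Theorem 3 gives the condition $(\epsilon_x+\epsilon_w)/(1+\epsilon_x\epsilon_w)\le r_w$, and no weaker condition suffices in all dimensions. This asymmetry is consistent with [3], where weight training slightly improved input robustness and input training did not improve weight robustness.

Theorem 3 also describes the per-example frontiers in the $(\epsilon_x,\epsilon_w)$ plane, which is the plane plotted in Figure 1 of [3]. In the coordinates $\operatorname{artanh}\epsilon_x$ and $\operatorname{artanh}\epsilon_w$, the operation (5) is addition. At a binary input, the frontier is therefore the graph of a nonnegative, nonincreasing, 1-Lipschitz function of the first coordinate. Conversely, every such graph occurs in high dimension, to any accuracy on any bounded window.

## 5. Conclusion

We have determined how much joint robustness follows from partial robustness in bias-free ReLU networks. At given widths, testing $k$ layers at a time loses the factor $\Gamma_k$, and this is asymptotically exact. At unrestricted widths, only the trade between the input and the first layer survives.

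These are worst-case results. The networks are built by hand, and those in Theorems 2 and 3 are very wide. How close trained networks come to these limits remains open.

## A. Proof of Theorems

### A.1 Theorem 1(a): The Guarantee

We show that every all-layer attack of radius $\delta$ has the same output as an attack of radius $\epsilon$ on at most $k$ layers. Write $\Gamma=\Gamma_k$ and $g(\emptyset)=1$.

**Blocks.** Cut $[L]$ into consecutive blocks as follows. A block that starts at $j$ ends at the first $m\le L-1$ with $g([j,m])>\Gamma$, or at $m=L$ if there is none. Every block satisfies $g([j,m-1])\le\Gamma$.

The blocks that end before $L$ are disjoint intervals of gain greater than $\Gamma$, so there are at most $k-1$ of them. Hence there are at most $k$ blocks.

**Induction.** Fix an attack within $(\epsilon_x,\delta,\dots,\delta)$, with input $\hat{\mathbf x}$ and values $\hat{\mathbf u}^l,\hat{\mathbf z}^l$. We claim that its pre-activation at the end of block $i$ can be produced from $\hat{\mathbf x}$ by perturbing only the last layer of each of the first $i$ blocks, by at most $\epsilon$.

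Let block $i$ be $[j,m]$, and assume the claim for the earlier blocks. Consider the run on $\hat{\mathbf x}$ that uses those $i-1$ perturbed layers and no others. Denote its values by $\mathbf u^l,\mathbf z^l$, and put $s_l=\|\mathbf z^l\|_1$. Then $\mathbf z^{j-1}=\hat{\mathbf z}^{j-1}$. Also $s_{j-1}>0$, since otherwise all outputs would be zero.

As $i-1<k$, this run remains correct when one more layer is perturbed. It follows that

$$s_l>\epsilon\,s_{l-1}\qquad(j\le l\le L-1).\tag{6}$$

Indeed, if (6) failed, every entry of $\mathbf u^l$ would be at most $s_l\le\epsilon s_{l-1}$. By (1), a perturbation of layer $l$ could then silence the whole layer and make all outputs zero.

Let $e_l=\|\hat{\mathbf u}^l-\mathbf u^l\|_\infty/s_{l-1}$, so that $e_j\le\delta$. For $j\le l<m$, inequality (6) gives

$$\|\hat{\mathbf z}^l-\mathbf z^l\|_1\le n_le_ls_{l-1}\le\frac{n_l}{\epsilon}\,e_ls_l .$$

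We have $\hat{\mathbf u}^{l+1}-\mathbf u^{l+1}=\hat{\mathbf W}^{l+1}(\hat{\mathbf z}^l-\mathbf z^l)+(\hat{\mathbf W}^{l+1}-\mathbf W^{l+1})\mathbf z^l$. The entries of $\hat{\mathbf W}^{l+1}$ are at most $1+\delta$ in absolute value, so

$$e_{l+1}\le(1+\delta)\frac{n_l}{\epsilon}\,e_l+\delta .$$

Put $r=m-j$ and $t=\epsilon/3$. Each factor $n_l/\epsilon$ is at least $1/t$, so $g([l,m-1])\le\Gamma t^{\,l-j}$ for $j\le l\le m$. The case $l=m$ gives $\delta\le1/\Gamma\le t^r$. Thus $r\delta\le t$, and $(1+\delta)^r\le1/(1-t)$. Unrolling the recursion yields

$$e_m\le\delta(1+\delta)^r\sum_{l=j}^m g([l,m-1])\le\frac{\delta\,\Gamma}{(1-t)^2}=\frac{(1-\epsilon)\,\epsilon}{(1-\epsilon/3)^2}\le\epsilon .$$

By (1), a perturbation of layer $m$ of size at most $\epsilon$ turns $\mathbf u^m$ into $\hat{\mathbf u}^m$. This proves the claim. The last block ends at layer $L$, so the attacked output is the output of an attack on at most $k$ layers and is correct. ∎

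### A.2 Theorem 1(b): The Matching Construction

The network consists of $k$ stages. Any stage that the attacker leaves untouched puts the network into a state that later perturbations cannot undo. A tiny perturbation at the start of a stage, however, is amplified until it disables that stage.

**Parameters.** Let $\delta=(1+16\epsilon)\epsilon/\Gamma_k^-$ and $q_l=n_l-2$. Take $k$ intervals attaining $\Gamma_k^-$. Since $q_l/\epsilon>1$, we may enlarge them until they partition $[L-1]$. These intervals are the *stages*. Set

$$\lambda=\epsilon(1+8\epsilon)\le2\epsilon,\qquad \mu_l=\frac{\kappa\lambda}{q_l(1-\lambda)},$$

where $\kappa\in(\epsilon,\lambda]$ will be chosen close to $\epsilon$.

**Network.** By changing the signs of columns of $\mathbf W^1$, we may assume that every admissible input has positive entries.

Each neuron is a *carrier*, a *guard* or a *probe*, and input coordinates count as carriers. Let $C_l,G_l,P_l$ be the total activations of the three types in layer $l$, and let $S_l=C_l+G_l+P_l=\|\mathbf z^l\|_1$. Hidden layer $l$ has the following $n_l$ neurons.

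| Neurons | Unperturbed pre-activation of each |
|---|---|
| one carrier | $\kappa S_{l-1}$ |
| one guard | $G_{l-1}$ |
| $q_l$ probes, if $l$ does not end a stage | $P_{l-1}-G_{l-1}$ |
| $q_l$ further guards, if $l$ ends a stage | $\mu_lC_{l-1}-P_{l-1}$ |

The read-out is $\mathbf a\cdot\mathbf z^{L-1}=G_{L-1}+\frac\delta2C_{L-1}$. All weights lie in $[-1,1]$. Under perturbations of size at most $\epsilon$, we always have $C_l\ge(\kappa-\epsilon)S_{l-1}>0$.

Call layer $l$ *locked* if $P_l=0$ and $G_l\ge\lambda S_l$.

**Locks persist.** Suppose layer $l-1$ is locked and hidden layer $l$ is perturbed by at most $\epsilon$. Each probe has pre-activation at most $(\epsilon-\lambda)S_{l-1}<0$, so $P_l=0$. Moreover $G_l\ge(\lambda-\epsilon)S_{l-1}$ and $C_l\le(\kappa+\epsilon)S_{l-1}$. Hence

$$\frac{G_l}{S_l}\ge\frac{\lambda-\epsilon}{\lambda+\kappa}\ge\frac{8\epsilon^2}{2\lambda}\ge\lambda ,$$

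and layer $l$ is locked.

**An untouched stage locks.** Suppose no layer of the stage $[j,m]$ is perturbed. Layer $j-1$ has no probes, so $P_l=0$ for $j-1\le l\le m$ by induction. Since $q_m\mu_m\le1$,

$$G_m=G_{m-1}+q_m\mu_mC_{m-1}\ge\frac{\kappa\lambda}{1-\lambda}S_{m-1}=\frac{\lambda}{1-\lambda}C_m .$$

Thus layer $m$ is locked.

**Robustness.** Consider an attack on at most $k$ layers. If it leaves layer $L$ alone, the margin is at least $\delta C_{L-1}>0$. If it perturbs layer $L$, it leaves some stage untouched, so layer $L-1$ is locked. By (2), the margin is then at least $2(\lambda-\epsilon)S_{L-1}>0$.

**The attack.** We first choose $\kappa$ so that every stage $[j,m]$ satisfies

$$\delta\ \ge\ \frac{\mu_m}{1-\mu_m}\prod_{l=j}^{m-1}\frac{\kappa}{q_l}\ =\ \frac{\lambda}{(1-\lambda)(1-\mu_m)}\prod_{l=j}^{m}\frac{\kappa}{q_l}.\tag{7}$$

We have $(1-\lambda)(1-\mu_m)\ge1-\lambda-\lambda^2\ge1-\frac52\epsilon$. For $\epsilon\le1/8$ we also have $(1+8\epsilon)/(1-\frac52\epsilon)<1+16\epsilon$. As $\kappa\downarrow\epsilon$, the last product in (7) tends to a limit that is at most $1/\Gamma_k^-$. So (7) holds when $\kappa$ is close enough to $\epsilon$.

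Suppose that only carriers are active in layer $j-1$, as is true at the input. We perturb layer $j$ so that only the carrier is active in layer $m$.

If $j=m$, then (7) gives $\delta\ge\mu_m$, and the perturbation can silence all further guards directly.

If $j<m$, raise each probe of layer $j$ from $0$ to $\delta S_{j-1}$. The guards in layers $j,\dots,m-1$ stay silent, and

$$\frac{C_j}{P_j}=\frac{\kappa}{q_j\delta},\qquad \frac{C_l}{P_l}=\frac{\kappa}{q_l}\Big(1+\frac{C_{l-1}}{P_{l-1}}\Big)\quad(j<l<m).$$

Since $\kappa/q_l\le1/2$, induction and (7) give

$$\frac{C_{m-1}}{P_{m-1}}\le1+\frac1\delta\prod_{l=j}^{m-1}\frac{\kappa}{q_l}\le\frac1{\mu_m}.$$

Hence all guards of layer $m$ are silent.

After one such perturbation in each stage, $\mathbf a\cdot\mathbf z^{L-1}=\frac\delta2S_{L-1}$. By (2), a perturbation of layer $L$ of size $\delta$ makes the margin negative. ∎

**Extension to data sets.** Take any front end whose last layer has one ReLU per class, and in which exactly the true class is active under the allowed attacks. For two classes, the rows $\pm\mathbf w$ suffice whenever $\mathbf w\cdot\hat{\mathbf x}$ always has the correct sign and magnitude above $\epsilon\|\hat{\mathbf x}\|_1$.

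Use the neuron of each class as the input of its own copy of the network above. Give weight $-1$ to all hidden connections between different classes. Let each output read $\mathbf a$ from its own copy and $-\mathbf a$ from the others.

Only the copy of the true class is ever active, so the proof applies to every example. The attack changes fixed weights leaving the carriers by fixed amounts. Applying it to all copies therefore misclassifies every example at once.

### A.3 Theorem 2: Arbitrary Inputs

**(ii) implies (i).** Take an attack within $\xi'$, with input $\mathbf v'$ and first pre-activation $\mathbf u$. Let $\xi,\mathbf v,c$ be given by (ii). By (1) and (4),

$$\|\mathbf u-c\mathbf W^1\mathbf v\|_\infty\le\epsilon_1'\|\mathbf v'\|_1+\|\mathbf v'-c\mathbf v\|_1\le c\,\epsilon_1\|\mathbf v\|_1 .$$

So an attack within $\xi$ can produce the first pre-activation $\mathbf u/c$, and it can reuse the perturbed matrices of layers $2,\dots,L$. By homogeneity, the outputs of the two attacks differ by the positive factor $c$. The original attack therefore fails.

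**(i) implies (ii).** Suppose that (ii) fails at $\mathbf v'$. We build a network that is safe on $\mathcal T$ but not at $\xi'$. Let

$$\mathcal P=\{\mathbf w\in[-1,1]^d:\ \mathbf w\cdot\mathbf v'\le\epsilon_1'\|\mathbf v'\|_1\}.$$

Linear programming duality gives

$$\max_{\mathbf w\in\mathcal P}\mathbf w\cdot\mathbf v=\min_{b\ge0}\big(\|\mathbf v-b\mathbf v'\|_1+b\,\epsilon_1'\|\mathbf v'\|_1\big).$$

Let $\xi\in\mathcal T$ satisfy $\epsilon_l\ge\epsilon'_l$ for all $l\ge2$, and let $\mathbf v\in\mathbb B_{\mathbf x}(\epsilon_x)$, so that $\mathbf v\neq0$. The expression being minimized exceeds $\epsilon_1\|\mathbf v\|_1$ for every $b$. For $b=0$ this is because $\epsilon_1<1$, and for $b>0$ it is because (4) fails at $c=1/b$. Consequently the continuous function

$$\max\Big\{\max_{\mathbf w\in\mathcal P}\frac{\mathbf w\cdot\mathbf v}{\|\mathbf v\|_1}-\epsilon_1,\ \ \epsilon_2'-\epsilon_2,\ \dots,\ \epsilon_L'-\epsilon_L\Big\}\tag{8}$$

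is positive on the compact set of all pairs $\xi\in\mathcal T$, $\mathbf v\in\mathbb B_{\mathbf x}(\epsilon_x)$. Choose $\gamma>0$ so that on this set (8) is at least $2\gamma$ and $\epsilon_l\le1-3\gamma$ for all $l\in[L]$. Fix an integer $M\ge2^d/\gamma^2$.

*Network.* We use guards and carriers, with totals $G_l,C_l$ and $S_l=\|\mathbf z^l\|_1$ as before.

- Layer 1 has $M$ guards with weight vector $\mathbf w$ for each vertex $\mathbf w$ of $\mathcal P$. It has one carrier for each weight vector in $\{\pm1\}^d$.
- Each later hidden layer $l$ has $M$ guards with pre-activation $G_{l-1}+\epsilon_l'C_{l-1}$. It has one carrier with pre-activation $S_{l-1}$.
- The read-out is $G_{L-1}+(\epsilon_L'-\gamma)C_{L-1}$.

*Failure at $\xi'$.* With input $\mathbf v'$, the attacker can silence all guards layer by layer and leave the carriers alone. Then (2) equals $-2\gamma S_{L-1}<0$.

*Safety on $\mathcal T$.* Take an attack within $\xi\in\mathcal T$ with input $\mathbf v$. Some carrier is active in every hidden layer, and $C_l\le2^{d+1}S_{l-1}$.

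If the last entry of (8) is at least $2\gamma$, the read-out is at least $(\epsilon_L+\gamma)S_{L-1}$, and (2) is positive.

Otherwise an earlier entry of (8) is at least $2\gamma$. In the corresponding hidden layer $l$, at least $M$ guards have activation at least $2\gamma S_{l-1}$. Our choice of $M$ gives $C_l\le\gamma G_l$, and so $G_l\ge(1-\gamma)S_l$. Each guard of the next hidden layer then has activation at least $(1-\gamma-\epsilon_{l+1})S_l\ge2\gamma S_l$, and the argument repeats. The read-out is thus at least $(1-2\gamma)S_{L-1}>\epsilon_LS_{L-1}$. ∎

### A.4 Theorem 3: Binary Inputs

By changing the signs of columns of $\mathbf W^1$, we may assume $\mathbf x=\mathbf 1$.

**Part (a).** Definition (5) is equivalent to

$$\frac{1+\epsilon_0}{1-\epsilon_0}=\frac{(1+\epsilon_x)(1+\epsilon_1)}{(1-\epsilon_x)(1-\epsilon_1)} .$$

Hence $\epsilon_0'\le\epsilon_0$ gives

$$c:=\frac{(1+\epsilon_x')(1+\epsilon_1')}{(1+\epsilon_x)(1+\epsilon_1)}\le\frac{(1-\epsilon_x')(1-\epsilon_1')}{(1-\epsilon_x)(1-\epsilon_1)}.$$

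Let $\mathbf v'\in\mathbb B_{\mathbf 1}(\epsilon'_x)$. For each $i$, consider the intervals

$$\Big[v_i'\,\frac{1+\epsilon_1'}{1+\epsilon_1},\ v_i'\,\frac{1-\epsilon_1'}{1-\epsilon_1}\Big]\qquad\text{and}\qquad\big[c(1-\epsilon_x),\ c(1+\epsilon_x)\big].$$

The first is nonempty because $\epsilon'_1\le\epsilon_1$. By the definition of $c$ and the bound on it, the left end of each interval is at most the right end of the other. So we can choose $v_i$ with $cv_i$ in both.

Membership in the second interval gives $\mathbf v\in\mathbb B_{\mathbf 1}(\epsilon_x)$. Membership in the first says that $|v_i'-cv_i|+\epsilon_1'v_i'\le c\,\epsilon_1v_i$. Summing over $i$ gives (4), and Theorem 2 applies with $\mathcal T=\{\xi\}$.

**Part (b).** We build a network whose dominant group of neurons records, on a grid, how much budget the attacker has displayed so far.

Let $d=2D$. By compactness, for all large $D\geq2$ we have $\epsilon_l\le1-1/D$ on $\mathcal T$ for every $l$, and

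$$\max_{0\le l\le L}(\epsilon_l'-\epsilon_l)\ge3/D\qquad\text{for all }\xi'\in\mathcal U,\ \xi\in\mathcal T.\tag{9}$$

Let $Q=\{0,\frac1D,\dots,1-\frac1D\}$. For $s\in Q\cup\{1\}$, let $\mathbf w_s\in\{\pm1\}^d$ have its first $D(1+s)$ entries equal to $1$ and the rest equal to $-1$. Over all attacks within $\xi$, the least pre-activation of a first-layer neuron with weights $\mathbf w_s$ is

$$D(1+s)(1-\epsilon_x)(1-\epsilon_1)-D(1-s)(1+\epsilon_x)(1+\epsilon_1)=d(1+\epsilon_x\epsilon_1)(s-\epsilon_0).\tag{10}$$

Every first-layer activation is at most $4d$.

*Network.* Let $M$ be a large integer. Hidden layer $l$ has a group of identical neurons for each tuple $(t_0,\dots,t_l)\in Q^{l+1}$.

- In layer 1, group $(t_0,0)$ has $M^{2D(1-t_0)}$ neurons with weights $\mathbf w_{t_0+1/D}$. For $t_1>0$, group $(t_0,t_1)$ has $M^{2D(1-t_0)+1}$ neurons with weights $-t_1\mathbf 1$.
- In a hidden layer $l\ge2$, the *parent* of $(t_0,\dots,t_l)$ is $(t_0,\dots,t_{l-1})$. All weights from outside the parent are $-1$. If $t_l=0$, the weights from the parent are $1$ and the group has $M$ neurons. If $t_l>0$, they are $-t_l$ and the group has $M^2$ neurons.
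- Each hidden layer $l\ge2$ also has one carrier, all of whose incoming weights are $1$.

The group $(1-\frac1D,0)$ and the carriers are always active, so no layer vanishes. The *share* of a group is its total activation divided by that of its layer.

Call a group $(t_0,\dots,t_l)$ *compatible* with $\xi$ if $t_i\le\epsilon_i+1/D$ for all $0\le i\le l$. The neurons of a group $\mathbf t$ in layer $L-1$ get the read-out weight

$$a_{\mathbf t}=\frac1D+\max\{\epsilon_L:\ \xi\in\mathcal T,\ \mathbf t\text{ is compatible with }\xi\},$$

or $a_{\mathbf t}=-1$ if there is no such $\xi$. The carrier, if present, gets read-out weight 1. All weights lie in $[-1,1]$.

*Safety on $\mathcal T$.* Fix an attack within $\xi\in\mathcal T$. Put $\theta=2dD^2/M$, and take $M$ large enough that $2\theta<1/D$. We claim that in each hidden layer the groups incompatible with $\xi$ have total share at most $\theta$.

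In layer 1, a group with $t_1>\epsilon_1$ is silent. If a group has $t_0>\epsilon_0+1/D$, compare it with the group $(t_0-\frac1D,0)$. That group is at least $M$ times larger, and by (10) each of its neurons has activation at least 2. The incompatible group therefore has share at most $2d/M$. There are $D^2$ groups, so the claim holds in layer 1.

In a later hidden layer $l$, a group with $t_l>\epsilon_l$ is silent, because all its weights are at most $-t_l$. A group with an incompatible parent has pre-activations at most $(2\theta-1+\epsilon_l)\|\mathbf z^{l-1}\|_1\le0$. So all incompatible groups in these layers are silent, which proves the claim.

Every other neuron of layer $L-1$ has read-out weight at least $\epsilon_L+1/D$. Therefore

$$\mathbf a\cdot\mathbf z^{L-1}\ge(\epsilon_L+1/D-2\theta)\,\|\mathbf z^{L-1}\|_1,$$

and (2) is positive.

*Failure on $\mathcal U$.* Fix $\xi'\in\mathcal U$. For $0\le l\le L-1$, let $t_l$ be the largest point of $Q$ not exceeding $\max\{0,\epsilon_l'-1/D\}$. Then $\epsilon_l'<t_l+2/D$. We construct an attack that gives group $(t_0,\dots,t_l)$ a share of $1-O(1/M)$ in each hidden layer $l$. The implied constants depend only on $d$ and $L$.

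Let $\alpha=\min\{\epsilon_x',t_0\}$ and $\hat{\mathbf x}=\mathbf 1-\alpha\mathbf w_{t_0}$. The entries of $\hat{\mathbf x}$ are at least $1/D$. Since $t_0\le\epsilon_0'$,

$$0\le\frac{\mathbf w_{t_0}\cdot\hat{\mathbf x}}{\|\hat{\mathbf x}\|_1}=\frac{t_0-\alpha}{1-\alpha t_0}\le\epsilon_1' .$$

For $s\le t_0$ we have $\mathbf w_s\le\mathbf w_{t_0}$ entrywise. The attacker can thus silence every group $(s,0)$ with $s<t_0$, and does so. If $t_1=0$, each neuron of the target group $(t_0,0)$ has activation at least $2/D$ without perturbation. If $t_1>0$, the attacker raises each neuron of $(t_0,t_1)$ to $(\epsilon_1'-t_1)\|\hat{\mathbf x}\|_1\ge2/D$.

All remaining neurons are left alone. Every other active group has the form $(s,0)$ with $s\ge t_0$ and is at least $M$ times smaller than the target. The target therefore has share $1-O(1/M)$.

Now let $2\le l\le L-1$, and suppose that $(t_0,\dots,t_{l-1})$ has share $1-O(1/M)$. Write $S=\|\mathbf z^{l-1}\|_1$. Without perturbation, the only active neurons of layer $l$ are the carrier, with value $S$, and the $M$ neurons of $(t_0,\dots,t_{l-1},0)$, with values $(1-O(1/M))S$. This settles the case $t_l=0$. If $t_l>0$, the attacker raises the $M^2$ neurons of the target group to at least $(1/D-O(1/M))S$, which again gives it share $1-O(1/M)$.

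Finally, let $\mathbf t=(t_0,\dots,t_{L-1})$. If $\mathbf t$ is compatible with some $\xi\in\mathcal T$, then $\epsilon_l'-\epsilon_l<3/D$ for all $l\le L-1$, so (9) forces $\epsilon_L\le\epsilon_L'-3/D$. Hence $a_{\mathbf t}\le\epsilon_L'-2/D$, and this also holds when $a_{\mathbf t}=-1$. By (2), the attacker can reduce the margin to at most

$$2\big(-2/D+O(1/M)\big)\|\mathbf z^{L-1}\|_1 .$$

For large $M$ this is negative, uniformly over $\xi'\in\mathcal U$. ∎
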